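# THE SIZE AND THE NUMBER OF SUBPROBLEMS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a finite convex function subject to $p$ constraints, each confining its own block of $r$ variables to a convex body, with $r\ge3$ fixed. A subproblem keeps the objective and replaces each constraint by a piecewise linear model with $q$ pieces. Put $R=\sqrt p\,q^{-1/(r-2)}$. If $q$ exceeds a constant multiple of $\ln p$, then $O((1+R)\ln q\,\ln(p/\epsilon))$ subproblems give relative accuracy $\epsilon$. Conversely, let $R$ exceed a constant multiple of $\ln p$ and let $\epsilon\le p^{-3}$. Then a deterministic method that sees the objective only through such subproblems and exact line searches needs $\Omega(\min\{p,\,R\ln(1/\epsilon)/\ln p\})$ steps in the worst case. The same lower bound holds for any family of superlinearly growing convex models whose sections have Vapnik–Chervonenkis dimension at most $q$.

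## 1. Introduction

Many algorithms for convex programming replace the given problem by a sequence of simpler ones. Han [10] proved global convergence for quadratic subproblems combined with a line search on an exact penalty function. Rosenberg [17] extended this to general convex subproblems and nondifferentiable data. His reason for the generality was a trade-off: a cheaper subproblem is a poorer likeness of the given problem, so more of them should be needed. He did not quantify it. Two questions remain. How many subproblems can be saved by making each one richer? And does the kind of subproblem matter, or only its size?

We answer both, in the worst case and up to logarithmic factors, for programs with $p$ compact constraints on separate blocks of $r\ge3$ variables. The objective couples the blocks and is kept exactly in every subproblem. If each constraint is modeled with $q$ linear pieces, the governing quantity is

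$$R=\sqrt p\;q^{-1/(r-2)}.$$

Theorem 3 gives an algorithm that needs about $1+R$ subproblems per digit of accuracy, provided $q$ is at least of order $\ln p$. It uses no line search and assumes neither differentiability nor uniqueness of solutions.

Theorem 4 is a converse for arbitrary convex models. If no available model resembles a given conic constraint to within $\eta$, then about $\sqrt{\eta p}/\ln p$ steps per digit are necessary, for up to order $p$ steps. This applies to deterministic methods that know the constraints completely but see the objective only through subproblems and exact line searches. Some restriction of this kind is unavoidable, since a method with all the data and unlimited computation needs no subproblems. Together the theorems show that linear models are nearly optimal among all families of comparable Vapnik–Chervonenkis (VC) dimension.

The best earlier general bound known to us for small subproblems is $O(\sqrt p\,\ln(p/\epsilon))$, from interior point theory [16] and its proximal version [19]. Barriers whose parameter depends on the dimension [13,18] do not improve it here, because the dimension is $rp$. At the other extreme, a single polyhedral approximation suffices if its size is a power of $1/\epsilon$ [9], and special cones admit much smaller approximations with auxiliary variables [3]. For separable functions, polynomial reductions to linear programming are given in [7,11]. Dong et al. [8] treat the opposite information pattern, with known coupling and unknown blocks, and count evaluations. Known lower bounds concern particular path-following methods [1] or proximal and Euclidean ball oracles [6,20].

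We borrow several ideas. The algorithm follows the central path of [16], and nonquadratic subproblems were used to lengthen interior point steps for network flows in [12]. Our covering argument uses a device of Dudley [9]; related coverings appear in [2]. The cones of Theorem 1 come from the usual cap construction for the entropy of convex sets [5,9]. The lower bound is a resisting oracle argument in the sense of [14].

Section 2 defines the schemes and measures resemblance. Section 3 constructs small piecewise linear barriers, and Section 4 uses them to prove the upper bound. Section 5 proves the lower bound, and Section 6 contains concluding remarks.

## 2. Models and Resemblance

Fix $r\ge3$ and let $p\ge2$. Constants denoted by $c,c_0,c_1,\dots$ or hidden in $O(\cdot)$ are positive and depend only on $r$. The Euclidean norm is $|\cdot|$, and $B$ is the closed unit ball of $\mathbb R^r$. We write $x=(x_1,\dots,x_p)$ with $x_k\in\mathbb R^r$, and $\|x\|_1=\sum_k|x_k|$. The dual of a cone $C$ is $C^*=\{n:\langle n,u\rangle\ge0\text{ for }u\in C\}$.

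We study *program* $\mathcal C$:

$$\text{minimize } f_0(x)\qquad\text{subject to } f_k(x_k)\le0,\quad k=1,\dots,p.$$

All functions are finite and convex. Each $K_k=\{f_k\le0\}$ is compact with nonempty interior. The optimal value is $\omega$, and we normalize so that $f_0\le\omega+1$ on the feasible region. Constraints that share variables can be put in this form by copying the variables and adding an exact penalty for the resulting linear equations to $f_0$.

A *model* is a closed proper convex function $g:\mathbb R^r\to\mathbb R\cup\{+\infty\}$ with $g(u)/|u|\to\infty$ as $|u|\to\infty$. It may combine an approximate constraint, a trust region, a penalty and a curvature term. It has *$q$ pieces* if it is the maximum of $q_1$ affine functions on a polytope defined by $q_2$ inequalities, is $+\infty$ elsewhere, and $q_1+q_2\le q$.

Let $\mathcal M$ be a family of models. In one *step*, a scheme chooses a function $G$ of one of two kinds:

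- *Subproblem:* $G(x)=\sum_k g_k(x_k)$ with every $g_k\in\mathcal M$.
- *Line search:* $G$ is any closed proper convex function whose domain lies in a compact segment, possibly a single point.

A solver minimizes $f_0+G$ and returns some triple $(x,s,v)$ with

$$v=f_0(x),\qquad s\in\partial f_0(x),\qquad -s\in\partial G(x).$$

The second kind includes evaluating $f_0$ and minimizing the exact penalty function along a segment.

An *$\mathcal M$-scheme* chooses each step deterministically from the sets $K_k$ and all earlier answers. At the end it names a feasible point. Its guarantee must hold whichever valid answers the solver gives.

A *section* of $\mathcal M$ is a set

$$\{u: g(y+\sigma u)\le\ell(u)\},\qquad g\in\mathcal M,\quad y\in\mathbb R^r,\quad\sigma>0,\quad\ell\text{ affine}.$$

Let $C\subset\mathbb R^r$ be a closed convex cone and let $0<\eta\le1$. We call $\mathcal M$ *$\eta$-far* from $C$ if the Hausdorff distance between $S\cap B$ and $C\cap B$ exceeds $\eta$ for every section or compact segment $S$ that meets $B$.

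The VC dimension of a class of sets is the largest size of a finite set all of whose subsets arise as intersections with members of the class.

**THEOREM 1.** There is a constant $c_0$ such that the following hold for $q\ge1$ and $\eta=c_0q^{-2/(r-2)}$.

i) The models with $q$ pieces are $\eta$-far from the cone $\{(a,y)\in\mathbb R\times\mathbb R^{r-1}:|y|\le a\}$.

ii) If the sections of $\mathcal M$ have VC dimension at most $q$, then $\mathcal M$ is $\eta$-far from some cone with nonempty interior.

*Proof.* Choose unit vectors $e_1,\dots,e_{q+1}\in\mathbb R^{r-1}$ with $\langle e_i,e_j\rangle\le1-4\theta$ for $i\ne j$, where $\theta=cq^{-2/(r-2)}\le1/8$. Put $\eta=\theta/8$. For $J\subset\{1,\dots,q+1\}$ let

$$C_J=\{(a,y):|y|\le a,\ \ \langle e_j,y\rangle\le(1-2\theta)a\text{ for }j\in J\}.$$

Each $C_J\cap B$ contains a ball of radius $1/5$, so no segment is within $\eta$ of it.

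Suppose $S$ is closed and convex and $S\cap B$ is within $\eta$ of $C_J\cap B$. The inequalities defining $C_J$ are $\sqrt2$-Lipschitz. By separation, a point of norm at most $3/4$ lies in $S$ if it satisfies all of them with slack $\theta/4$. It lies outside $S$ if it violates one by $\theta/4$.

For i), take $J=\emptyset$. The $q+1$ points $\frac12(1,(1+\theta/2)e_j)$ lie outside $S$. Their pairwise midpoints lie in $S$, since $|e_i+e_j|/2\le1-\theta$. Hence $S$ cannot be defined by $q$ linear inequalities.

For ii), the point $\frac12(1,(1-\theta)e_j)$ lies in $S$ exactly when $j\notin J$. If every $C_J$ were approximated within $\eta$ by a section, the VC dimension would exceed $q$. □

## 3. Piecewise Linear Barriers

Let $K\subset\mathbb R^r$ be compact and convex with nonempty interior. It has a self-concordant barrier $\phi$ with parameter $\nu\ge1$ depending only on $r$ (Theorem 2.5.1 of [16]). Write

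$$\|h\|_x=\langle\nabla^2\phi(x)h,h\rangle^{1/2},\qquad D(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle .$$

**LEMMA 1.** Let $x,y\in\operatorname{int}K$, $z\in K$, and $\rho=\|y-x\|_x$.

a) $x+h\in K$ if $\|h\|_x\le1$. If $\rho\le1/2$, then $\|\cdot\|_y\le2\|\cdot\|_x$.

b) $\langle\nabla\phi(x),z-x\rangle\le\nu$ and $|\langle\nabla\phi(x),h\rangle|\le\sqrt\nu\,\|h\|_x$.

c) $\langle\nabla\phi(y)-\nabla\phi(x),y-x\rangle\ge\rho^2/(1+\rho)$.

d) $D(y,x)\ge\frac13\min(\rho,\frac12)^2$. If $\rho\le1/2$, then $D(y,x)\le\rho^2$.

e) $D(x,y)\ge\ln(1+\rho)-1$.

f) $\|z-x\|_x\le2\nu+2+\langle\nabla\phi(x),x-z\rangle$.

*Proof.* For a)–d), see Sections 4.1–4.2 of [15]. For e), let $\psi(t)=\phi(x+t(y-x))$. Self-concordance gives $\psi''(t)\ge\rho^2/(1+t\rho)^2$, and $D(x,y)=\int_0^1t\psi''(t)\,dt$. For f), apply c) with $y=(x+z)/2$, and note that $\langle\nabla\phi(y),y-x\rangle=\langle\nabla\phi(y),z-y\rangle\le\nu$. □

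The next lemma is the source of the exponent $r-2$ in the upper bound.

**LEMMA 2.** Let $0<\delta\le1$. Suppose $u_i,w_i\in B$, $i\in I$, satisfy $\langle w_i,u_j\rangle\ge-\delta$ and $\langle w_i,u_i\rangle\le\delta$ for all $i,j$. Then $I$ can be split into $O(\delta^{-(r-2)/2})$ classes such that $\langle w_i,u_j\rangle=O(\delta)$ whenever $i,j$ are in the same class.

*Proof.* The indices with $|u_i|\le\delta$ form one class, and the remaining ones with $|w_i|\le\delta$ form another. Group the rest by the integers $a,b\ge0$ with $|u_i|\in(2^{-a-1},2^{-a}]$ and $|w_i|\in(2^{-b-1},2^{-b}]$, and by the position and sign of a coordinate of $u_i$ of largest modulus. There are $O(\ln^2(2/\delta))$ groups.

Fix a group and put $\delta'=2^{a+b}\delta$. If $\delta'$ exceeds a small constant, the group is already a class.

Otherwise, after permuting and reflecting coordinates, rescale each $u_i$ to $(1,y_i)$ with $y_i\in[-1,1]^{r-1}$, and write $w_i=(h_i,-n_i)$. Since $|h_i-\langle n_i,y_i\rangle|=O(\delta'|w_i|)$, the norm $|n_i|$ is comparable to $2^{-b}$. Rescale $w_i$ so that $|n_i|=1$. The numbers $e_{ij}=h_i-\langle n_i,y_j\rangle$ now satisfy $e_{ij}\ge-c\delta'$ and $e_{ii}\le c\delta'$.

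Let $Y$ be the closed convex hull of the $y_j$. Then $\langle n_i,y-y_i\rangle\le2c\delta'$ on $Y$, so

$$1-2c\delta'\le\operatorname{dist}(y_i+n_i,Y)\le1.$$

Thus $y_i+n_i$ lies within $O(\delta')$ of the boundary of the unit neighborhood of $Y$. By nearest point projection, this boundary is a nonexpansive image of a sphere of bounded radius in $\mathbb R^{r-1}$. We can therefore split the points $y_i+n_i$ into $O(\delta'^{-(r-2)/2})$ sets of diameter $O(\sqrt{\delta'})$. Within one set,

$$e_{ij}+e_{ji}-e_{ii}-e_{jj}=\langle n_i-n_j,y_i-y_j\rangle\le\tfrac12|(y_i+n_i)-(y_j+n_j)|^2=O(\delta').$$

Hence $e_{ij}=O(\delta')$, which is the required bound in the original scale. The counts sum over $a$ and $b$ as geometric series. □

**THEOREM 2.** Let $a\in\operatorname{int}K$ and $M\ge1$. There is a model $\hat\phi$ with $O(M^{(r-2)/2}+\ln p)$ pieces and with domain $P\subset\operatorname{int}K$ such that

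i) $(a+z)/2\in P$ whenever $z\in K$ and $\|z-a\|_a\le M$;

ii) $0\le\phi(x)-\hat\phi(x)\le\frac1{240}\left(\min(1,\|x-a\|_a^2)+1/p\right)$ for $x\in P$.

*Proof.* Choose coordinates with $a=0$ and $\|\cdot\|_a=|\cdot|$, so that $B\subset K$. Let $\Omega=\frac34K\cap[-M,M]^r$ and $\varepsilon=1/32$. We first find a small net for $\Omega$.

For $x\in\Omega$ put $w(x)=-\nabla\phi(x)$. Lemma 1b) with $z=0$ and $z=4x/3$ gives $-3\nu\le\langle w(x),x\rangle\le\nu$. It then gives $\langle w(x),z\rangle\ge-4\nu$ for all $z\in K$, and so $|w(x)|\le4\nu$.

Apply Lemma 2 to the vectors $x/(\sqrt rM)$ and $w(x)/(4\nu)$, with $\delta=1/(\sqrt rM)$. By Lemma 1f), this splits $\Omega$ into $O(M^{(r-2)/2})$ classes, in each of which $\|x-y\|_y\le c$ for all $x,y$.

Let $x,y$ be in one class and let $\|h\|_x\le1$. The points $x\pm h$ and $y+(y-x)/c$ lie in $K$, and therefore so do $y\pm h/(c+1)$. Lemma 1f), applied with the appropriate sign, gives $\|h\|_y\le(c+1)(2\nu+2)$. So the norms within a class are uniformly equivalent, and the class has bounded diameter in them.

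It follows that there is a set $\mathcal N\subset\Omega$ of size $O(M^{(r-2)/2})$ such that each $x\in\Omega$ has some $y\in\mathcal N$ with $\|x-y\|_y\le\varepsilon$.

Next we construct $P$. Let $\pi$ be the gauge of $K$. For $y\in\mathcal N$ choose $h_y$ with $\langle h_y,\cdot\rangle\le\pi$ and $\langle h_y,y\rangle=\pi(y)$. Put

$$P=\{x\in[-M,M]^r:\langle h_y,x\rangle\le\tfrac12\text{ for all }y\in\mathcal N\}.$$

Then i) holds. If $\|x-y\|_y\le\varepsilon$, then $y\pm(x-y)/\varepsilon\in K$, whence

$$\langle h_y,x\rangle\ge\pi(y)-\varepsilon\ge\pi(x)-2\varepsilon.$$

So no point of $P$ has gauge $3/4$. As $P$ is convex and contains $0$, we have $P\subset\Omega$.

Finally, using dyadic shells, add $O(\ln p)$ points of $\frac12B$ to $\mathcal N$ so that each $x\in\frac12B$ is within $\frac\varepsilon2\max(|x|,p^{-1/2})$ of one of them. On $P$, let $\hat\phi$ be the maximum of the tangents to $\phi$ at the points of the enlarged set. By Lemma 1a) and d), the error is at most $\varepsilon^2$ on $P$, and at most $\varepsilon^2(|x|^2+1/p)$ when $|x|\le1/2$. Since $4\varepsilon^2<1/240$, this proves ii). □

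## 4. The Global Convergence Theorem

Let $\phi_k$ be a barrier for $K_k$ as above, with divergence $D_k$, and now let $\phi(x)=\sum_k\phi_k(x_k)$. Fix $E\in[1,p]$ and put

$$M=90\nu E,\qquad\alpha=\frac1{4\nu}\sqrt{E/p}.$$

**Algorithm $\mathcal A$.**

1) Set $\mu=24$ and let $a$ minimize $\phi$.
2) Replace $\mu$ by $\mu/(1+\alpha)$.
3) Repeat $\lceil3\ln(36E)\rceil$ times: construct each $\hat\phi_k$ at $a_k$ by Theorem 2, and replace $a$ by a minimizer of $f_0(x)+\mu\sum_k\hat\phi_k(x_k)$. Then return to 2).

For the analysis, let $\Phi=f_0/\mu+\phi$, let $z$ be its minimizer, and let $\Gamma(x)=\Phi(x)-\Phi(z)$. Since $-\mu\nabla\phi(z)\in\partial f_0(z)$,

$$\Gamma(x)\ge\sum_kD_k(x_k,z_k).\tag{1}$$

Call $a$ *within reach* if $\Gamma(a)\le E$ and $\|z_k-a_k\|_{a_k}\le M$ for every $k$. The first condition does not imply the second. The key fact is that solving a subproblem restores the second condition automatically.

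**LEMMA 3.** Let $a$ be within reach, and let $b$ solve the subproblem constructed at $a$. Then $\Gamma(b)\le\frac23\Gamma(a)+\frac1{216}$, and $b$ is within reach.

*Proof.* Let $\hat\Phi=f_0/\mu+\sum_k\hat\phi_k$. The point $y=(a+z)/2$ lies in its domain, and $\Gamma(y)\le\Gamma(a)/2$. Lemma 1a) and d) give

$$\min(1,\|b_k-a_k\|_{a_k}^2)\le24\,\big(D_k(a_k,z_k)+D_k(b_k,z_k)\big).$$

Indeed, if both points are within $1/2$ of $z_k$ in the norm at $z_k$, use the triangle inequality. Otherwise the right side exceeds $1$. By (1) and Theorem 2,

$$\Phi(b)-\hat\Phi(b)\le\tfrac1{10}(\Gamma(a)+\Gamma(b))+\tfrac1{240}.$$

Since $\hat\Phi(b)\le\hat\Phi(y)\le\Phi(y)$, the stated bound on $\Gamma(b)$ follows, and so $\Gamma(b)\le E$. The same inequalities give

$$\hat\Phi(y)-\hat\Phi(b)\le\tfrac35E+\tfrac1{240}\le E.$$

Put $\theta=1/(2E)$ and $u=(1-\theta)b+\theta y$. As $b$ minimizes $\hat\Phi$,

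$$(1-\theta)\hat\Phi(b)+\theta\hat\Phi(y)-\hat\Phi(u)\le\tfrac12.$$

Each convex summand of $\hat\Phi$ contributes a nonnegative amount on the left. Hence the same inequality holds for each $\hat\phi_k$. By Theorem 2 it holds for $\phi_k$ with right side $1$, that is,

$$(1-\theta)D_k(b_k,u_k)+\theta D_k(y_k,u_k)\le1.$$

Thus $D_k(b_k,u_k)\le2$. Lemma 1e) gives $\|u_k-b_k\|_{b_k}\le e^3$, so $\|y_k-b_k\|_{b_k}\le2e^3E$. Finally $b-z=2(b-y)+(a-b)$, and Lemma 1b) and f) give

$$\|z_k-b_k\|_{b_k}\le2\nu+2+4e^3\sqrt\nu\,E+\nu\le M.\qquad\square$$

**LEMMA 4.** Suppose $\Gamma(a)\le1/24$. Then $f_0(a)-\omega\le2\nu p\mu$, and $a$ is within reach for the parameter $\mu/(1+\alpha)$.

*Proof.* By (1) and Lemma 1d), $\sum_k\|a_k-z_k\|_{z_k}^2\le1/8$. Convexity and Lemma 1b) give

$$\phi(z)-\phi(a)\le\sqrt{\nu p/8},\qquad f_0(z)-\omega\le\nu p\mu.$$

Since $f_0(a)-f_0(z)=\mu(\Gamma(a)+\phi(z)-\phi(a))$, the first assertion follows.

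The new function is $\Phi^+=(1+\alpha)\Phi-\alpha\phi$. Let $z^+$ minimize it, and put

$$\rho_k=\|z_k^+-z_k\|_{z_k},\qquad S=\langle\nabla\phi(z),z^+-z\rangle.$$

Monotonicity of $\partial f_0$ and Lemma 1c) give $\sum_k\rho_k^2/(1+\rho_k)\le\alpha S$. By Lemma 1b) and the Cauchy–Schwarz inequality,

$$S\le\nu\sum_k\min(\rho_k,1)\le\nu\sqrt{2p\alpha S}.$$

Therefore $\alpha S\le2\nu^2p\alpha^2=E/8$, and $\rho_k\le1+E/8$. Lemma 1a) now gives $\|z_k^+-a_k\|_{a_k}\le2\rho_k+1\le M$.

By (1),

$$\Phi^+(z)-\Phi^+(z^+)=-(1+\alpha)\Gamma(z^+)+\alpha\sum_kD_k(z_k^+,z_k)+\alpha S\le E/8.$$

Also $\Phi^+(a)-\Phi^+(z)\le\frac1{12}+\alpha\sqrt{\nu p/8}\le\frac1{12}+E/8$. The sum of these two bounds is at most $E$. □

**THEOREM 3.** After $i$ executions of instruction 3), the point $a$ is feasible and

$$f_0(a)-\omega\le48\nu p\,(1+\alpha)^{-i}.$$

Consequently, if $q\ge c_1\ln p$ and $0<\epsilon\le1$, a scheme using models with $q$ pieces finds a feasible point with error at most $\epsilon$ in

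$$O\Big(\big(1+\sqrt p\,q^{-1/(r-2)}\big)\,\ln q\,\ln(p/\epsilon)\Big)$$

subproblems.

*Proof.* The normalization of $f_0$ gives $\Gamma(a)\le1/24$ at the start. By Lemma 4, $a$ is within reach after instruction 2). By Lemma 3, instruction 3) restores $\Gamma(a)\le\frac1{36}+\frac1{72}=\frac1{24}$. The error bound follows by induction and Lemma 4.

The models have $O(E^{(r-2)/2}+\ln p)$ pieces. Take $E=\min(p,cq^{2/(r-2)})$ with $c$ small, and then take $c_1$ large. □

## 5. The Lower Bound

A model that differs from a cone errs in one of two ways. Either it accepts a point outside the cone, or it accepts a multiplier outside the dual cone. The next lemma says that one of these errors occurs at a nearly complementary pair.

**LEMMA 5.** Let $\mathcal M$ be $\eta$-far from $C$. Let $g$ be a positive multiple of a member of $\mathcal M$, let $-s\in\partial g(x)$, and let $\sigma,\tau>0$. Then there are $u,w$ with

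$$-(s+\tau w)\in\partial g(x+\sigma u),\qquad|u|\le2,\quad|w|\le3,\quad\langle w,u\rangle\ge-2\eta,$$

for which at least one of the following holds:

(P) $\langle\bar n,u\rangle\le-\eta/2$ for some $\bar n\in C^*\cap B$;

(D) $\langle w,\bar z\rangle\le-\eta/2$ for some $\bar z\in C\cap B$.

*Proof.* Put

$$\tilde g(u)=\frac{g(x+\sigma u)-g(x)+\sigma\langle s,u\rangle}{\sigma\tau}.$$

Then $\tilde g\ge0=\tilde g(0)$, and $S=\{\tilde g\le\eta\}$ is a section.

We shall choose a nonnegative, convex, $3$-Lipschitz function $h$ with $h(0)\le2\eta$. Let $u$ minimize $\tilde g+h$, and take $w\in\partial h(u)$ with $-w\in\partial\tilde g(u)$. This gives the required inclusion, $|w|\le3$, and $\langle w,u\rangle\ge h(u)-h(0)\ge-2\eta$. By the definition of $\eta$-far, there are two cases.

Suppose some $u'\in S\cap B$ is farther than $\eta$ from $C\cap B$. Its projection on $C$ lies in $B$, so it is farther than $\eta$ from $C$. Hence $\langle\bar n,u'\rangle\le-\eta$ for some unit $\bar n\in C^*$. Take

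$$h(u)=2\max(0,\eta+\langle\bar n,u\rangle)+\eta\max(0,|u|-1).$$

Comparison with $u'$ gives $h(u)\le\eta$. This implies (P) and $|u|\le2$.

Otherwise some $\bar z\in C\cap B$ is farther than $\eta$ from $S\cap B$. Since $0\in S$, its projection on $S$ lies in $B$, so it is farther than $\eta$ from $S$. Take

$$h(u)=\min_{0\le\theta\le1}\{|u-\theta\bar z|+\eta(1-\theta)\}.$$

Comparison with $0$ gives $u\in S$ and $h(u)\le\eta$. Hence $|u|\le2$, and the minimizing $\theta$ is less than $1$. So $h(u+t\bar z)\le h(u)-\eta t$ for small $t>0$, which gives (D). □

We call such a pair $(u,w)$ a *primal move* or a *dual move*, according as (P) or (D) holds.

In a line search along a direction $d$, every block has a dual move with $u=0$. Indeed, the projection of $C\cap B$ on the span of $d_k$ is a segment in $B$. So some $\bar z\in C\cap B$ is farther than $\eta$ from that span, and some unit $w\perp d_k$ satisfies (D). Adding a vector orthogonal to $d$ preserves membership in $\partial G(x)$.

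In either kind of step, moves in different blocks can be made together, and they preserve the relation $-s\in\partial G(x)$.

**THEOREM 4.** Let $\mathcal M$ be $\eta$-far from a cone $C$ with nonempty interior, and let every $K_k$ equal $K=C\cap B$. Suppose

$$H=\frac{\sqrt{\eta p}}{128\ln p}\ge2,\qquad T+1\le p/16.$$

For every $\mathcal M$-scheme taking $T$ steps, there are a normalized piecewise linear objective $f_0$ and valid answers for which the final point $\hat x$ satisfies

$$f_0(\hat x)-\omega>p^{-2}e^{-3T/H}.$$

*Proof.* Multiply the objective and all the functions $G$ by $p$. It suffices to construct an objective that varies by at most $p$ on $K^p$, with error exceeding $p^{-1}e^{-3T/H}$. Treat the evaluation of $f_0$ at $\hat x$ as step $T+1$. Put

$$\gamma=\frac\eta{128},\qquad\lambda=\frac\gamma{2H},\qquad t_j=(1-1/H)^j,\qquad\text{so that}\qquad\frac{\lambda p}H=64\ln^2p.$$

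We construct the answers $(x^i,s^i,v^i)$ one at a time. Let $\ell_i(x)=v^i+\langle s^i,x-x^i\rangle$, and let $\ell_0\equiv-\gamma$ and $s^0=0$. The objective will be $\max_i\ell_i$.

We also maintain a feasible point $z$ at which every $\ell_i$ is negative, and a multiplier $n$ proving that every feasible answer has nonnegative value. Each step spends at most two unused blocks to repair these two witnesses.

*Part 1: the invariants.* Before step $j$ there is a set $F_j$ of *fresh* blocks, missing at most $2(j-1)$ blocks. There are vectors $z^j\in K^p$ and $n^j\in(C^*\cap B)^p$ that vanish on $F_j$ and are supported on disjoint sets of blocks. There are also numbers $b_i\ge t_i$ and $N_i\ge t_i+\sum_{k\in F_{i+1}}|x_k^i|$. They satisfy

$$\ell_h(x^i)\le v^i\qquad(0\le h<j,\ 1\le i<j),\tag{2}$$

$$|s_k^i|\le\lambda b_i\ \ (k\in F_j),\qquad\ell_i(z^j)\le-\gamma b_it_j\qquad(0\le i<j),\tag{3}$$

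$$v^i\ge\langle n^{i+1},x^i\rangle+(\lambda-8/p)\,t_iN_i\qquad(1\le i<j).\tag{4}$$

Initially all blocks are fresh, $z^1=n^1=0$, and $b_0=1$.

Call a fresh block $k$ *barred* at step $j$ if, for some $1\le i<j$,

$$\frac{t_j|x_k^i|}{N_i}>\frac{\lambda(t_i-t_j)}{8\ln p}.$$

Since $t_i/t_j-1\ge(j-i)/H$, index $i$ bars at most $8H\ln p/(\lambda(j-i))$ blocks. In all, at most $8H\ln^2p/\lambda=p/8$ blocks are barred.

*Part 2: trial answers.* Let $G$ be the function chosen at step $j$. Write $t,z,n,F$ for $t_j,z^j,n^j,F_j$, and put

$$N(x)=t+\sum_{k\in F}|x_k|,\qquad W(x)=\langle n,x\rangle+\lambda tN(x).$$

For $\xi\ge0$ consider minimizing $G+\Psi_\xi$, where

$$\Psi_\xi(x)=\max\Big\{\max_{i<j}\Big(\ell_i(x)+\frac{b_i\xi}{16H}\Big),\ W(x)-t\xi\Big\}.$$

Introduce weights $\alpha_i,\beta\ge0$ with sum $1$, and vectors $e_k$, $k\in F$, with $|e_k|\le\beta$. They define an affine function

$$\ell(x)=\sum_i\alpha_i\ell_i(x)+\beta(\langle n,x\rangle+\lambda t^2)+\lambda t\sum_{k\in F}\langle e_k,x_k\rangle\ \le\ \sum_i\alpha_i\ell_i(x)+\beta W(x).$$

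The value $\Psi_\xi(x)$ is the maximum over $(\alpha,\beta,e)$ of $\ell(x)+\xi\sum_i\alpha_ib_i/(16H)-\beta t\xi$. So the trial problem is a convex-concave saddle problem with a compact dual set.

The slopes of the functions $\ell$ are bounded and $G$ grows superlinearly. Hence the saddle points $(x,\alpha,\beta,e)$ form a nonempty compact convex set, bounded uniformly in $\xi$. In particular $\beta=0$ at every saddle point for some large $\xi=\Xi$.

Let $\Sigma$ consist of all $(\xi,x,\alpha,\beta,e)$ such that $0\le\xi\le\Xi$ and $(x,\alpha,\beta,e)$ is a saddle point. This set is compact and projects onto an interval with connected fibers. It is therefore connected.

At a point of $\Sigma$ put $s=\nabla\ell$, $v=\Psi_\xi(x)$, and $b=\sum_i\alpha_ib_i+\beta t\ge t$. Then $-s\in\partial G(x)$. Using (3) and $W(z)=\lambda t^2$, we obtain

$$|s_k|\le\lambda b\ \ (k\in F),\qquad v-\ell(x)\le\xi\Big(\frac b{16H}-\beta t\Big),\qquad\ell(z)\le-\gamma bt+2\gamma\beta t^2.\tag{5}$$

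*Part 3: choosing the answer.* Define the closed subsets

$$\Sigma^+=\{\beta t\ge b/(2H)\},\qquad\Sigma^\circ=\Sigma^+\cap\{\xi\ge8N(x)/p\}$$

of $\Sigma$. At a point of $\Sigma^\circ$, call block $k$ *available* if it is fresh, is not barred, and has $|x_k|\le8N(x)/p$. Each of these conditions excludes at most $p/8$ blocks. Every available block has a primal or a dual move with

$$\sigma=4\xi/\eta,\qquad\tau=\beta t/32.$$

Let $\Sigma_P$ be the part of $\Sigma^\circ$ where at least $p/4$ available blocks have a primal move. Define $\Sigma_D$ likewise for dual moves. For a line search take $\Sigma_P=\emptyset$ and $\Sigma_D=\Sigma^\circ$. These two sets cover $\Sigma^\circ$. They are closed, because subdifferentials have closed graphs and moves are bounded.

Consequently the closed sets

$$U=\{\xi=0\}\cup\big(\Sigma^+\cap\{\xi\le8N(x)/p\}\big)\cup\Sigma_P,\qquad V=\{\beta t\le b/(2H)\}\cup\Sigma_D$$

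cover $\Sigma$. The first contains the points with $\xi=0$ and the second those with $\xi=\Xi$. By connectedness they meet. Fix a common point and proceed as follows.

- If $\xi>8N(x)/p$, the point lies in $\Sigma_P$. Choose uniformly at random an available block $k$ with a primal move. Make that move, and set $n_k^{j+1}=t\bar n$.
- If $\beta t>b/(2H)$, the point lies in $\Sigma_D$. Choose uniformly at random an available block $l$ with a dual move, other than any block just chosen. Make that move, and set $z_l^{j+1}=t\bar z$.

The chosen blocks cease to be fresh, and the other blocks of $n$ and $z$ are unchanged. Let $\Delta x$ and $\Delta s$ equal $\sigma u$ and $\tau w$ on the chosen blocks, and zero elsewhere. Answer with

$$x^j=x+\Delta x,\qquad s^j=s+\Delta s,\qquad v^j=v,$$

and set $b_j=b$ and $N_j=N(x)$. Then $-s^j\in\partial G(x^j)$.

*Part 4: checking the invariants.* We have

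$$\lambda\|\Delta x\|_1\le16\lambda\xi/\eta=\xi/(16H).$$

Hence $\ell_i(x^j)\le\ell_i(x)+b_i\xi/(16H)\le v^j$ for $i<j$.

We claim that

$$\ell_j(y)\le\ell(y)+\langle\Delta s,y\rangle\qquad\text{for all }y.\tag{6}$$

The left side minus the right side equals

$$(v-\ell(x))-\langle s,\Delta x\rangle-\langle\Delta s,x\rangle-\langle\Delta s,\Delta x\rangle.$$

If $\xi=0$, no move was made and (5) proves the claim. Otherwise the point lies in $\Sigma^+$, so $b/(16H)\le\beta t/8$. Also $|x_k|\le\xi$ on any chosen block. The four terms are then at most $\beta t\xi$ times $-\frac78$, $\frac18$, $\frac3{16}$ and $\frac12$, respectively. This proves (6).

For (3), the slope bounds follow from (5). Each old value $\ell_i(z)$ rises by at most $\lambda b_it\le\gamma b_it/H$, as permitted. If a dual move was made, then

$$\langle\Delta s,z^{j+1}\rangle\le-\beta t^2\eta/64=-2\gamma\beta t^2,$$

so (5) and (6) give $\ell_j(z^{j+1})\le-\gamma bt+\lambda bt$. If none was made, then $\beta t\le b/(2H)$, and they give $\ell_j(z^{j+1})\le-\gamma bt+\gamma bt/H$. Both bounds are at most $-\gamma bt_{j+1}$.

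For (4), start from

$$v\ge W(x)-t\xi=\langle n,x\rangle+\lambda tN_j-t\xi.$$

If a primal move was made, then $\langle n^{j+1},x^j\rangle\le\langle n,x\rangle+t\xi-2t\xi$. If none was made, then $\langle n^{j+1},x^j\rangle=\langle n,x\rangle$ and $\xi\le8N_j/p$. In both cases (4) follows.

It remains to show that $\ell_j(x^i)\le v^i$ for $1\le i<j$. Let $Y_{ih}$ be the sum of $|x_k^i|/N_i$ over the blocks chosen at step $h$. Suppose that

$$\sum_{h=i+1}^jt_hY_{ih}\le\frac\lambda2(t_i-t_j).\tag{7}$$

Since $N(x^i)\le N_i$ and $8t_i/p\le\lambda t_i/(2H)\le\lambda(t_i-t_j)/2$, inequality (4) gives

$$W(x^i)+t_jN_iY_{ij}\le\langle n^{i+1},x^i\rangle+N_i\Big(\sum_{h=i+1}^jt_hY_{ih}+\lambda t_j\Big)\le v^i.$$

As $|\Delta s_k|\le\beta t_j$, inequalities (2) and (6) yield

$$\ell_j(x^i)\le(1-\beta)v^i+\beta\big(W(x^i)+t_jN_iY_{ij}\big)\le v^i.$$

*Part 5: inequality (7) can be maintained.* Stop the construction at the first failure of (7), and set all later $Y_{ih}$ to zero. Fix $i<j$ and put $A=\lambda(t_i-t_j)/(4\ln p)$.

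Chosen blocks are not barred, so each term $t_hY_{ih}$ in (7) lies in $[0,A]$. Each block is drawn from at least $p/8$ fresh candidates, so the conditional mean of this term is at most $16t_h/p$. Now use $e^y\le1+2y$ on $[0,1]$ and $\sum_{h=i+1}^jt_h\le H(t_i-t_j)$. We get

$$\mathbb E\exp\Big(\frac1A\sum_{h=i+1}^jt_hY_{ih}\Big)\le\exp\Big(\frac{128H\ln p}{\lambda p}\Big)=e^{2/\ln p}\le e.$$

Failure of (7) makes the exponent on the left exceed $2\ln p$, so it has probability at most $e/p^2$. There are fewer than $(p/16)^2$ pairs $i<j$. Hence some sequence of choices satisfies (7) throughout. Fix one.

*Part 6: conclusion.* Let $f_0=\max_{0\le i\le T+1}\ell_i$. By (2), $f_0(x^i)=v^i$ and $s^i\in\partial f_0(x^i)$, so all answers are valid. Since $\|n^j\|_1\le j$ and $\|\Delta s\|_1\le1$, induction gives $\|s^j\|_1\le2j+\lambda p\le p/2$. Thus $f_0$ varies by at most $p$ on $K^p$.

The point $\hat x=x^{T+1}$ is feasible, so (4) gives $f_0(\hat x)\ge0$. On the other hand, (3) and $H\ge2$ give

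$$\omega\le f_0(z^{T+2})\le-\gamma(1-1/H)^{2T+3}\le-\frac\eta{1024}\,e^{-3T/H}.$$

Finally, $H\ge2$ implies $\eta/1024>1/p$. □

**COROLLARY 4.1.** Let $R=\sqrt p\,q^{-1/(r-2)}$. Suppose $q\ge c_1\ln p$, $R\ge c_2\ln p$, and $0<\epsilon\le p^{-3}$. Let $T^*$ be the least number of steps in which a scheme using models with $q$ pieces attains error $\epsilon$ on every program $\mathcal C$. Then

$$c_3\min\Big\{p,\ \frac R{\ln p}\ln\frac1\epsilon\Big\}\ \le\ T^*\ \le\ c_4\,R\,\ln q\,\ln\frac1\epsilon .$$

The lower bound already holds when every constraint is a second-order cone intersected with the unit ball. For a suitable cone, it also holds for any family $\mathcal M$ whose sections have VC dimension at most $q$.

*Proof.* The upper bound is Theorem 3. For the lower bound, Theorem 1 gives $H=\sqrt{c_0}\,R/(128\ln p)$, which is at least $2$ if $c_2$ is large. By Theorem 4, a successful scheme with $T$ steps has either $T+1>p/16$ or

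$$3T/H>\ln(1/\epsilon)-2\ln p\ge\tfrac13\ln(1/\epsilon).\qquad\square$$

## 6. Concluding Remarks

Corollary 4.1 gives the rate of exchange between size and number. In its range, and apart from logarithmic factors, multiplying the number of pieces by $L^{r-2}$ divides the number of subproblems by $L$. For constraints in three variables, the number of pieces times the number of subproblems per digit is about $\sqrt p$. At accuracy $p^{-3}$, about $p^{(r-2)/2}$ pieces per constraint are necessary and sufficient for a polylogarithmic number of subproblems.

Polyhedra with $q$ facets in $\mathbb R^r$ have VC dimension $O(q\ln q)$ [4]. So no family of models fixed in advance improves on linear models of the same VC dimension by more than logarithmic factors in the worst case. Other models can still help on particular constraints that they happen to resemble. The lifted approximations of [3] do this for the second-order cone, and Theorem 1i) does not apply to them.

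We have counted subproblems, not arithmetic operations. If $f_0$ is polyhedral, each subproblem of Algorithm $\mathcal A$ is a linear program, but we have not charged for constructing or solving it. The lower bound is proved for deterministic schemes whose models treat the blocks separately. Randomized schemes, models that couple many blocks, and the remaining logarithmic gap are left open.
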